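# Multi-Task Dynamic Pricing in a Moving Credit Market: Near-Minimax Regret for Every Drift Spectrum and Arrival Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dealer quotes $M$ credit securities against competitors whose best yield is linear in $d$ features. We study this problem when the coefficients of all securities keep moving, with an unknown covariance and possibly in response to the dealer's quotes. We assume i.i.d. requests, bounded and well-conditioned features, bounded mean yields, known Gaussian noise, and a pricing loss that is at most quadratic in the estimation error.

We determine the minimax regret, up to polylogarithmic factors, for every horizon, every arrival distribution and every spectrum of the liquidity-weighted drift covariance. No low-rank structure is assumed. One polynomial-time policy attains the rate without knowing the arrival distribution or the covariance, and it observes only whether its quotes win. The matching lower bound uses coordinate features and a nondegenerate pricing loss, and it holds even if the best competing quote is always disclosed.

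As a consequence, the benefit of multi-task learning need not fade over time. When yields move slowly and in parallel, learning the securities separately is worse at long horizons by the factor $\sum_j\sqrt{\pi_j}$, up to logarithms, where $\pi$ is the arrival distribution. This factor can be as large as $\sqrt M$.

## 1. Introduction

Tens of thousands of U.S. corporate bonds are outstanding, and most of them trade rarely. A dealer who receives a request for quote (RFQ) must estimate the best competitor level (BCL) from little recent data on the requested bond. The data are also censored, since a losing dealer may learn only that it lost.

Javanmard, Ji and Xu [13] formulated this task as multi-task dynamic pricing. In their model every security has a fixed coefficient vector, and securities are similar when these vectors are close. Their policy adapts to the unknown distance between the vectors. Its guarantee reverts to that of separate learning once the horizon is long, because each security eventually has enough data of its own.

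Two observations in [13] point beyond that model. First, the figure that motivates their work shows bonds *moving together*, which is a property of changes rather than levels. Second, their experiment uses a four-month rolling window because market conditions change. Its regret curves do not flatten, and the multi-task advantage lasts through the whole year.

In a moving market, data on a rarely traded bond go stale, so the dealer must keep updating that bond from trades in others. The dealer must also learn which bonds move together, from one censored observation at a time. This paper determines the regret of that problem.

### 1.1 The research question, results and contributions

Let $\theta_t\in\mathbb R^{Md}$ stack the coefficients of all securities in round $t$, and suppose that
$$
\mathbb E\big[(\theta_t-\theta_s)(\theta_t-\theta_s)^\top\big]\preceq |t-s|\,\Sigma
$$
for an unknown matrix $\Sigma$. Security $j$ is requested with unknown probability $\pi_j$, where $\pi_1\ge\dots\ge\pi_M>0$. Put $\Pi=\operatorname{diag}(\pi)\otimes I_d$ and $\Lambda=\Pi^{1/2}\Sigma\Pi^{1/2}$. We call the eigenvalues $\lambda_1\ge\dots\ge\lambda_{Md}$ of $\Lambda$ the *drift spectrum*. We ask:

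> *How much can a dealer gain from the co-movement of securities, and can one efficient policy collect this gain without being told how they move?*

Under the assumptions listed in the abstract, the minimax regret over $T$ rounds is, up to polylogarithmic factors,
$$
\mathcal R_T(\pi,\lambda)=\min_{\substack{0\le m\le M\\ 0\le k\le md}}\Big\{(k+1)md+T\sum_{i\le k}\sqrt{\lambda_i}+T\Big(md\sum_{k<i\le md}\lambda_i\Big)^{1/2}+T\sum_{j>m}\pi_j\Big\}.\tag{1.1}
$$
The four terms are the costs of:

1. learning the levels and $k$ factor loadings of the $m$ most liquid securities;
2. tracking those $k$ factors, each at its own speed;
3. treating the remaining movement as unstructured;
4. giving up on the other securities.

Our policy needs neither $m$ nor $k$ as input. Theorem 3.3 proves the upper bound. It allows competitors to react to the dealer, and it has a pathwise form that holds on all time windows at once. Theorem 3.4 proves the lower bound for every $(T,\pi,\lambda)$ in a reference market with coordinate features. Proposition 3.6 compares the rate with individual learning and pooling, using lower bounds for all policies of those two kinds.

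The main tool is a tracking inequality (Proposition 4.5). It applies to any bounded stochastic feedback with bounded covariance whose mean is strongly monotone and linearly bounded in the error. It needs neither unbiased observations nor a linear observation model.

### 1.2 Related literature

**Dynamic pricing.** Work on changing demand typically measures change by a scalar, such as path length, quadratic variation or the number of change points [2, 7, 12, 14, 16]. These models differ from ours in their noise or in having an unknown price sensitivity. Our condition (2.2) is a matrix version of the budgets of Keskin and Zeevi [16] and Jiang and Zhao [14]. Bhuyan et al. [4] price many customer segments whose dependence follows a known network.

**Multi-task learning.** The closest work is [13], from which we take the RFQ model and the episodic design. Transfer between stationary markets is studied in [25]. Khosravi and Huo [17] study bandits whose parameter lies in a low-dimensional subspace between change points.

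**Filtering.** For known $\Sigma$, linear observations and slow drift, the trace of a matrix square root such as $\Lambda^{1/2}$ is the classical approximation to the optimal tracking error [3, 20]. Finite-sample results on learning a filter treat, for example, isotropic drift [18] or a fixed observation matrix [22]. We know of no published characterization for an arbitrary unknown covariance and arbitrary arrival frequencies.

**Online learning.** Haar wavelets were used for online forecasting in [1, 26]. Our rule for adding directions is the online PCA rule of Karnin and Liberty [15]. We aggregate sleeping experts [8] on dyadic intervals [6, 11]. Our treatment of constraints is in the spirit of Cutkosky and Orabona [5].

### 1.3 Organization and notations

Section 2 gives the model, and Section 3 gives the policy and results. Section 4 proves the upper bound. Appendix A contains the remaining proofs, and Appendix B states the standard facts that we use.

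**Notations.** Let $[n]=\{1,\dots,n\}$, $\pi_{>m}=\sum_{j>m}\pi_j$ and $\ell=\log(4TMd)$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F,\|\cdot\|_*$ for the Frobenius and nuclear norms. The $i$th largest singular value is $s_i(\cdot)$. For an orthogonal projector $P$, let $P^\perp=I-P$. The centered ball of radius $a$ is $\mathcal B(a)$.

Constants denoted $C$ or $c$, or hidden by $\lesssim$, depend only on the model constants $\sigma,B,\mathcal I,\kappa,C_0,c_0$ introduced below. The notation $\widetilde O$ also hides powers of $\ell$.

## 2. The Problem Setup

**Requests and quotes.** Let $\Theta\subset\mathbb R^d$ be a known closed convex set and $\mathcal I$ a compact interval. Yields may be measured relative to a known reference. Round $t\in[T]$ has four steps.

1. The market fixes $\theta_t=(\theta_t^1,\dots,\theta_t^M)\in\Theta^M$. This choice may depend on the entire past and on outside randomness.
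2. Independently of everything so far, a security $Z_t\sim\pi$ and a context $x_t\sim\mathcal P^{Z_t}$ are drawn. The dealer sees them, together with a decreasing yield-to-price map $V_t$ and a cost $\gamma_t$.
3. The dealer quotes a yield $r_t\in\mathcal I$, that is, the price $V_t(r_t)$.
4. The BCL yield is $y_t=b_t+\epsilon_t$, where $b_t=\langle\theta_t^{Z_t},x_t\rangle$ and $\epsilon_t\sim\mathcal N(0,\sigma^2)$ is independent of everything so far. The dealer wins if $y_t\le r_t$.

We assume that almost surely $|\langle\theta,x_t\rangle|\le B$ for all $\theta\in\Theta$. Let $F$ be the noise distribution function. Let $f_-$ and $f_+$ be the minimum and maximum of its density over $\{r-b:r\in\mathcal I,\ |b|\le B\}$.

**Remark 2.1 (Disclosure).** In [13], the dealer sees $y_t$ after a win. Our policy uses only the win indicator, while our lower bounds reveal $y_t$ in every round. The results therefore cover the rule of [13] and every other rule between these extremes.

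**Co-movement.** Let $\Sigma\succeq0$. A market is *$\Sigma$-diffusive* if, under the policy in use,
$$
\mathbb E\big[(\theta_t-\theta_s)(\theta_t-\theta_s)^\top\big]\preceq|t-s|\,\Sigma\qquad\text{for all }s,t\in[T].\tag{2.1}
$$
This permits jumps, mean reversion and dependent increments.

We also use a pathwise condition. The matrix $\Sigma$ *dominates the path* on a window $W$ of $n$ consecutive rounds if
$$
\sum_i(\theta_{t_{i+1}}-\theta_{t_i})(\theta_{t_{i+1}}-\theta_{t_i})^\top\preceq n\Sigma\qquad\text{for all }t_1<t_2<\cdots\text{ in }W.\tag{2.2}
$$

**Regret.** The expected reward of quote $r$ at mean yield $b$ is $R_t(r,b)=(V_t(r)-\gamma_t)F(r-b)$. Let $r_t^\star(b)$ maximize it over $\mathcal I$, and define
$$
\Delta_t(r,b)=R_t(r_t^\star(b),b)-R_t(r,b),\qquad \mathsf{Regret}(W)=\sum_{t\in W}\Delta_t(r_t,b_t).
$$
The benchmark thus knows the current coefficients in every round.

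## 3. The Multi-Scale Multi-Task Pricing Policy

The policy groups securities by liquidity and runs one tracker per group. A tracker searches each time scale for directions in which its data move. It averages over short windows in the fast directions and over long windows in the others.

Throughout, $L$ denotes a power of two when it indexes a scale. A *dyadic interval* is a set $\{aL+1,\dots,(a+1)L\}\subset[T]$ with $a$ an integer. The Haar coefficient of a vector sequence $v$ on a dyadic interval $I$ of length $L\ge2$ is
$$
h_I(v)=L^{-1/2}\Big(\sum_{t\in\text{first half of }I}v_t-\sum_{t\in\text{second half of }I}v_t\Big).
$$
For dyadic $J$, the matrix $H_{J,L}(v)$ has as columns, in time order, the coefficients of the length-$L$ dyadic intervals in $J$. The Haar system is orthonormal. Hence, with $\bar v$ the mean of $v$ on $J$,
$$
\sum_{t\in J}\|v_t\|^2=|J|\,\|\bar v\|^2+\sum_{L\ge2}\|H_{J,L}(v)\|_F^2.\tag{3.1}
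$$

---

**Algorithm 1 (Tracker).** The inputs are a closed convex set $\mathcal K\subset\mathbb R^D$ and constants $A\ge1$ and $C_*\ge9A^2$. Put
$$
\nu=9A^2D,\qquad \tau_{J,L}^2=C_*\ell^3\,(D+|J|/L).
$$
For each dyadic $J$ and $2\le L\le|J|$, start with the subspace $S_{J,L}=\{0\}$. Each pair of dyadic intervals $J'\subset J$ is an *expert*. It is awake during $J'$ and starts with score zero. At step $t$, do the following.

1. **Forecast.** Let $\mu_{L,t}$ be the mean of the earlier vectors $v_s$ in the length-$L$ dyadic interval containing $t$, or zero if there are none. For an awake expert $(J,J')$, let $\bar P_L$ project onto $\sum_{2\le L'\le L}S_{J,L'}$, with $\bar P_1=0$. Put
$$
Q_L=\bar P_{2L}-\bar P_L\quad(1\le L<|J'|),\qquad Q_{|J'|}=I-\bar P_{|J'|}.
$$
The expert forecasts $\operatorname{Proj}_{\mathcal B(\sqrt\nu)}\big(\sum_{L\le|J'|}Q_L\mu_{L,t}\big)$.

2. **Aggregate.** Let $w_t$ be the average of the awake forecasts with weights proportional to $\exp(\text{score}/(8\nu))$. Output $\hat\vartheta_t=\operatorname{Proj}_{\mathcal K}(w_t)$.

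3. **Observe.** Receive a feedback vector $g_t$ and form the pseudo-observation
$$
v_t=\hat\vartheta_t-g_t-\operatorname{Proj}_{\mathcal B(A)}\big(A^2(w_t-\hat\vartheta_t)\big).
$$
Add $\|w_t-v_t\|^2-\|\text{forecast}-v_t\|^2$ to the score of each awake expert.

4. **Discover directions.** For each $J\ni t$ and each scale $2\le L\le|J|$ dividing $t$, let $Y$ consist of the completed columns of $H_{J,L}(v)$. Let $P$ project onto $S_{J,L}$. While $\|P^\perp Y\|>\tau_{J,L}$, add a top left singular vector of $P^\perp Y$ to $S_{J,L}$ and update $P$.

---

**Algorithm 2 (Multi-Scale Multi-Task pricing, MSMT).** Episode $h\ge0$ consists of the rounds $2^h\le t<2^{h+1}$.

1. At the start of an episode, let $N_j$ count the requests for $j$ in the previous episode, with $N_j=0$ in episode $0$. Call $j$ *active* if $N_j\ge C_*\ell$. Active securities with equal $\lfloor\log_2N_j\rfloor$ form a *tier*.

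2. For each tier $\mathcal T$, start a tracker with $D=|\mathcal T|d$ and $\mathcal K=|\mathcal T|^{-1/2}\Theta^{\mathcal T}$. It takes a step only when its tier is requested.

3. If $Z_t\in\mathcal T$, let $z_t\in\mathbb R^D$ equal $|\mathcal T|^{1/2}x_t$ in block $Z_t$ and zero elsewhere. Given the tracker's output $\hat\vartheta$, put $\hat b_t=\langle\hat\vartheta,z_t\rangle$ and quote $r_t=r_t^\star(\hat b_t)$. Return the feedback
$$
g=\frac8{f_-}\big(\mathbf 1[y_t\le r_t]-F(r_t-\hat b_t)\big)z_t .
$$

4. If $Z_t$ is inactive, quote $r_t^\star(0)$.

---

Only $O(\ell^2)$ experts are awake at a time, and direction discovery needs only the Gram matrix $YY^\top$. Each round therefore takes $\operatorname{poly}(Md,\log T)$ standard matrix operations, at most $M$ projections onto $\Theta$, and one evaluation of $r_t^\star$.

We make two assumptions.

**Assumption 3.1.** For a known $\kappa\ge1$ and every $j$, we have $I\preceq\mathbb E[x_tx_t^\top\mid Z_t=j]\preceq\kappa I$ and $\|x_t\|^2\le\kappa d$.

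This is the context assumption of [13] after rescaling. In their notation, $\kappa=\max\{\overline\lambda/\underline\lambda,\ \bar x^2/(d\underline\lambda)\}$.

**Assumption 3.2.** For all $t$ and all $b,b'\in[-B,B]$, we have $\Delta_t(r_t^\star(b'),b)\le C_0(b-b')^2$.

The analysis in [13] rests on the same inequality. Lemma A.2 gives a sufficient condition for it.

We run the policy with $A=1+B+64\kappa(1+f_+)/f_-$ and with $C_*$ sufficiently large in terms of $A$.

**Theorem 3.3 (Upper bound).** Under Assumptions 3.1 and 3.2, MSMT has the following guarantees, where $\lambda$ is the drift spectrum of $\Sigma$.

(a) With probability at least $1-1/T$, simultaneously for every window $W$ and every $\Sigma$ that dominates the path on $W$,
$$
\mathsf{Regret}(W)\lesssim\ell^{10}\,\mathcal R_{|W|}(\pi,\lambda).
$$

(b) In every $\Sigma$-diffusive market,
$$
\mathbb E\,\mathsf{Regret}([T])\lesssim\ell^{11}\,\mathcal R_T(\pi,\lambda).
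$$

The lower bounds hold in a *reference market*. There, $x_t$ is uniform on $\sqrt d$ times the standard basis, and $\Theta=[-B/\sqrt d,B/\sqrt d]^d$. The pair $(V,\gamma)$ is fixed and satisfies Assumption 3.2. It is also nondegenerate, meaning that for some $c_0>0$,
$$
\Delta(r,b)+\Delta(r,b')\ge c_0(b-b')^2\qquad\text{for all }r\in\mathcal I\text{ and }b,b'\in[-B,B].\tag{3.2}
$$
Lemma A.2 shows that such pairs exist.

**Theorem 3.4 (Lower bounds).** Consider the reference market with any $T,M,d,\pi$. Take any policy, which may know $\pi$ and observe every $y_t$.

(a) Let $\lambda_1\ge\dots\ge\lambda_{Md}\ge0$ be any sequence, which the policy may know. There are a matrix $\Sigma$ whose drift spectrum is entrywise at most $\lambda$ and a $\Sigma$-diffusive market in which
$$
\mathbb E\,\mathsf{Regret}([T])\gtrsim\ell^{-1}\,\mathcal R_T(\pi,\lambda).
$$

(b) Let $\Sigma\succeq0$ be any matrix, which the policy may know, such that each diagonal entry of $\Lambda^{1/2}$ is at most the corresponding entry of $\Pi/d$. There is a $\Sigma$-diffusive market in which
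$$
\mathbb E\,\mathsf{Regret}([T])\gtrsim\ell^{-2}\,T\operatorname{Tr}\Lambda^{1/2}.
$$

In both parts the market does not react to the dealer.

Theorems 3.3(b) and 3.4(a) identify (1.1) as the minimax rate. The condition in (b) prevents the drift from saturating the bounded yield range.

Taking $m=M$ and $k=\operatorname{rank}\Sigma$ gives $\mathcal R_T\le(k+1)Md+T\operatorname{Tr}\Lambda^{1/2}$. So in the setting of (b), knowing $\Sigma$ saves only logarithmic factors in the worst case once $T\operatorname{Tr}\Lambda^{1/2}\ge(k+1)Md$.

**Corollary 3.5 (Long-tailed arrivals).** In the setting of Theorem 3.3(b), suppose that $\operatorname{rank}\Sigma\le k$ and $\pi_j\le C'j^{-\alpha}$ with $\alpha>1$. Then, with constants depending also on $C'$ and $\alpha$,
$$
\mathbb E\,\mathsf{Regret}([T])=\widetilde O\Big(T\operatorname{Tr}\Lambda^{1/2}+((k+1)d)^{1-1/\alpha}\,T^{1/\alpha}\Big).
$$

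*Proof.* If $T<(k+1)d$, take $m=0$ in (1.1). Otherwise take $m=\min\{M,\lceil(T/((k+1)d))^{1/\alpha}\rceil\}$ with $\min\{k,md\}$ factors, and use $\pi_{>m}\lesssim m^{1-\alpha}$ when $m<M$. ∎

### 3.1 Discussion I: multi-task learning against the benchmarks

Call a policy *individual* if its quotes for security $j$ depend only on the time, a random seed, and the earlier requests for $j$ and their outcomes. Call it *pooling* if its quote does not depend on the current label $Z_t$.

**Proposition 3.6.** Consider the reference market with $d=1$ and parallel movements $\Sigma=\lambda\mathbf 1\mathbf 1^\top$, where $0<\lambda\le\pi_M$. The worst-case expected regret over $\Sigma$-diffusive markets satisfies the following bounds.

| Policy | Regret |
|---|---|
| MSMT | $\lesssim\ell^{11}(M+T\sqrt\lambda)$ |
| Any individual policy | $\gtrsim\ell^{-1}\,T\sqrt\lambda\,\sum_j\sqrt{\pi_j}$ |
| Any pooling policy | $\gtrsim T\,(1-\sum_j\pi_j^2)$ |

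With uniform arrivals, MSMT thus improves on individual learning by $\sqrt M$, up to logarithms, for every $T\ge M/\sqrt\lambda$.

The gain is not confined to low rank. Put $D=Md$ and take $\lambda_i=\lambda_1/i^2$. The choice $k=0$ in (1.1) uses only the trace of $\Lambda$ and costs order $\sqrt{D\lambda_1}$ per round. Applying that bound separately to a leading eigenspace and its complement gives at best order $D^{1/4}\sqrt{\lambda_1}$. At long horizons MSMT pays $\widetilde O(\sqrt{\lambda_1})$ per round, because it uses many speeds at once.

For a static market, Theorem 3.3 gives $\widetilde O(Md)$. The bound in [13] also contains an additive $Md$, with fewer logarithms. Since part (a) holds on every window, the same policy also handles changes of regime at unknown times.

### 3.2 Discussion II: difficulties in the proof

1. **The data depend on the policy's own error.** The bias of a pseudo-observation is of the same order as the tracking error. An estimate that multiplies this bias by a large factor would be circular. We instead compare squared losses with leading constant one.

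2. **Directions are found gradually.** The estimated subspaces are inexact, and they change while the policy uses them. Lemma 4.2 charges all undiscovered movement to one potential, without an eigenvalue gap.

3. **Bias can create false directions.** Lemma 4.1 bounds their number through the total squared bias. Our thresholds make their cost a small fraction of the tracking error, so it can be absorbed.

## 4. Proof of the Main Theorem

We first analyze Algorithm 1 by itself. Let $D\le Md$ and $\mathcal K\subset\mathcal B(A)$. The tracker runs up to a stopping time that is at most $T$. A target $\vartheta_t\in\mathcal K$ is fixed before $g_t$ is drawn.

Write $\mathbb E_t$ for expectation given the past and $\vartheta_t$. Put $e_t=\hat\vartheta_t-\vartheta_t$ and $\bar g_t=\mathbb E_tg_t$, and assume that
$$
\langle\bar g_t,e_t\rangle\ge\|e_t\|^2,\quad\|\bar g_t\|\le A\|e_t\|,\quad\mathbb E_tg_tg_t^\top\preceq A^2I,\quad\|g_t\|\le A\sqrt D.\tag{4.1}
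$$
Then $\|\bar g_t\|\le A$ and $\|v_t\|^2\le\nu$.

Fix a completed dyadic interval $J$ and drop it from the subscripts. Define
$$
\mathcal L(u)=\sum_{t\in J}\|u_t-v_t\|^2,\qquad D_L=D+|J|/L,\qquad G_L=\sum_{t\in J}\frac{v_tv_t^\top}{m_L(t)},
$$
where $m_L(t)\in[L]$ is the position of $t$ in its length-$L$ dyadic interval. Let $\delta_L$ be the final dimension of $S_L$.

For dyadic $I\subset J$ with $|I|\ge2$, let $P_I$ project onto $S_{|I|}$ just after the update at the end of $I$. Given a sequence $u$ on $J$, let $u^\circ$ be the sequence with the same mean and with Haar coefficients $P_Ih_I(u)$.

The next four lemmas are proved in Appendix A.1. Their constants do not depend on $C_*$, and the first three are deterministic.

**Lemma 4.1 (Number of directions).** If $H_L(v)$ has $\rho_L$ singular values above $\tau_L/2$, then $\delta_L\lesssim\ell\rho_L$.

**Lemma 4.2 (Undiscovered movement).** For every sequence $u$,
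$$
\mathcal L(u^\circ)-\mathcal L(u)\le C\ell^3\sum_L\tau_L^2\operatorname{rank}H_L(u)+\frac1T\sum_{t\in J}\|u_t\|^2 .
$$

**Lemma 4.3 (Forecasting).** If $\|G_L\|\lesssim\ell D_L$ for all $1\le L\le|J|$, then for every sequence $u$,
$$
\mathcal L(w)-\mathcal L(u^\circ)\lesssim\ell D+\ell^2\sum_LD_L\delta_L .
$$

**Lemma 4.4 (Pseudo-observations).** Put
$$
\xi_t=\bar g_t-g_t,\qquad\beta_t=v_t-\vartheta_t-\xi_t,\qquad X=\sum_{t\in J}\big(\|e_t\|^2+\|w_t-\hat\vartheta_t\|^2\big).
$$
Then $\sum_{t\in J}\|\beta_t\|^2\lesssim X$. With probability at least $1-e^{-8\ell}$, for all completed $J$ and all scales $L$,
$$
\|H_L(\xi)\|\lesssim\ell\sqrt{D_L},\qquad\|G_L\|\lesssim\ell D_L,\qquad\mathcal L(w)-\mathcal L(\vartheta)\ge X/4-C\ell D .
$$

**Proposition 4.5 (Tracking inequality).** Assume (4.1), and let $C_*$ be sufficiently large in terms of $A$. With probability at least $1-e^{-8\ell}$, every completed dyadic $J$ satisfies
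$$
\sum_{t\in J}\|e_t\|^2\lesssim\ell^6(D+\mathcal C),\qquad\text{where }\ \mathcal C=\sum_L\sum_i\min\big\{D_L,\ \sqrt{D_L}\,s_i(H_L(\vartheta))\big\}.
$$

*Proof.* Work on the event of Lemma 4.4. Split $H_L(\vartheta)=U_L+U_L'$ by singular value decomposition, with the singular values above $\sqrt{D_L}$ in $U_L$. Then
$$
\sum_LD_L\operatorname{rank}U_L\le\mathcal C,\qquad\sum_L\|U_L'\|_F^2\le\sum_L\sqrt{D_L}\,\|U_L'\|_*\le\mathcal C .
$$
Let $u$ have the same mean as $\vartheta$ and Haar matrices $U_L$. By (3.1), $\sum_t\|u_t\|^2\le A^2T$. We bound $\mathcal L(w)-\mathcal L(\vartheta)$ in three steps.

First, orthonormality, Young's inequality and the duality of the nuclear and operator norms give
$$
\mathcal L(u)-\mathcal L(\vartheta)=\sum_L\Big(\|U_L'\|_F^2+2\big\langle U_L',H_L(\beta)+H_L(\xi)\big\rangle\Big)\le C\ell\,\mathcal C+X/16 .
$$

Second, Lemma 4.2 gives
$$
\mathcal L(u^\circ)-\mathcal L(u)\le CC_*\ell^6\mathcal C+A^2.
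$$

Third, write $H_L(v)=U_L+(U_L'+H_L(\xi))+H_L(\beta)$. For large $C_*$, the middle term has norm at most $\tau_L/4$. Weyl's inequalities then give
$$
\rho_L\le\operatorname{rank}U_L+16\,\|H_L(\beta)\|_F^2/\tau_L^2 .
$$
By Lemmas 4.1 and 4.3 and the identity $\tau_L^2=C_*\ell^3D_L$,
$$
\mathcal L(w)-\mathcal L(u^\circ)\le C\ell D+C\ell^3\mathcal C+(C/C_*)X .
$$

Choose $C_*$ so that $C/C_*\le1/16$. Adding the three bounds and using the last inequality of Lemma 4.4 gives $X/8\lesssim\ell^6(D+\mathcal C)$. ∎

**Proof of Theorem 3.3.**

*Step 1: the tiers.* Round 1 costs $O(1)$, so consider a later episode, and let $s$ be the length of the previous one. By Fact B.1, $|N_j-s\pi_j|\le s\pi_j/4+C\ell$ for all $j$ with high probability.

For large $C_*$, active securities therefore satisfy $N_j/2\le s\pi_j\le2N_j$, and inactive ones satisfy $s\pi_j\lesssim\ell$. In particular, arrival probabilities within a tier differ by a factor of at most $8$.

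*Step 2: the feedback.* For a tier $\mathcal T$, take as target $|\mathcal T|^{-1/2}(\theta_t^j)_{j\in\mathcal T}$ at the rounds when the tier is requested. Assumption 3.1 gives $\|\theta\|\le B$ on $\Theta$, so $\mathcal K\subset\mathcal B(A)$.

Condition on the past, on $\theta_t$ and on $Z_t\in\mathcal T$. By Step 1, $I/8\preceq\mathbb E\,z_tz_t^\top\preceq8\kappa I$. Also $\|z_t\|^2\le\kappa D$. By the mean value theorem,
$$
F(r_t-b_t)-F(r_t-\hat b_t)=f_t\,\langle e,z_t\rangle\qquad\text{for some }f_t\in[f_-,f_+].
$$
Hence $\bar g=(8/f_-)\,\mathbb E[f_tz_tz_t^\top]\,e$. The matrix multiplying $e$ lies between $I$ and $AI$. The two moment bounds in (4.1) also hold with our choice of $A$, so Proposition 4.5 applies.

Fact B.1 gives two further high-probability statements.

- On every interval of a tracker's steps, the regret is at most $C_0\sum\langle e,z\rangle^2\lesssim\sum\|e\|^2+\ell$.
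- On every window within an episode, the number of requests to a tier, or to the inactive set, is at most twice its mean plus $C\ell$.

There are at most $T$ tiers over all episodes. By a union bound, all the events in Steps 1 and 2 hold with probability at least $1-1/T$. Steps 3 and 4 are deterministic on this event.

*Step 3: rare securities.* Fix a window $W$ of length $n$, a dominating $\Sigma$, and a pair $(m,k)$ in (1.1). Every round costs at most $4B^2C_0$, which settles the case $m=0$.

For $m\ge1$, let $\eta_1\ge\eta_2\ge\cdots$ be the eigenvalues of the principal submatrix of $\Lambda$ for the securities $j\le2m$. We will show that
$$
\mathsf{Regret}(W)\lesssim\ell^{10}\,\Gamma(\Sigma),\tag{4.2}
$$
where
$$
\Gamma(\Sigma)=(k+1)md+n\sum_i\sqrt{\eta_i}+n\Big(md\sum_{i>k}\eta_i\Big)^{1/2}+n\pi_{>m}.
$$

Consider the part of $W$ in one episode. By Steps 1 and 2, the inactive securities cost $O(m\ell+n\pi_{>m})$.

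Write $\pi(\mathcal T)$ for the total arrival probability of a tier. If $\mathcal T$ contains some $j>2m$, its members in $[m]$ have total probability at most $8m\pi_{2m}\le8\pi_{>m}$. Then $\pi(\mathcal T)\le9\pi_{>m}$, and the tier costs $O(n\pi_{>m}+\ell)$. A tier with $n\pi(\mathcal T)\le\ell$ costs $O(\ell)$.

*Step 4: the other tiers.* Each remaining tier lies in $[2m]$ and takes $O(n\pi(\mathcal T))$ steps in $W$. Split those steps into $O(\ell)$ dyadic intervals of the tracker's clock. Fix one such interval $J$ and a scale $L$, and put $K=|J|/L$.

A Haar column has the form $L^{-1/2}\sum_{h=1}^{L/2}(\vartheta_{a+h}-\vartheta_{a+h+L/2})$. For fixed $h$, the increments from different columns cover disjoint time spans. Cauchy–Schwarz and (2.2) therefore give
$$
H_L(\vartheta)H_L(\vartheta)^\top\preceq\frac{Ln}{4|\mathcal T|}\,\Sigma_{\mathcal T},
$$
where $\Sigma_{\mathcal T}$ is the principal submatrix for the tier. Each member has $\pi_j\ge\pi(\mathcal T)/(8|\mathcal T|)$. By interlacing,
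$$
s_i(H_L(\vartheta))^2\le\frac{2Ln\,\eta_i}{\pi(\mathcal T)}\lesssim\frac{n^2\eta_i}K .
$$

If $K\ge D$, then $D_L\le2K$, and this scale contributes $O(n\sum_i\sqrt{\eta_i})$ to $\mathcal C$.

If $K<D$, then $D_L\le2D\le4md$ and at most $K$ singular values are nonzero. The contribution is at most
$$
2kD+\sqrt{2DK}\,\Big(\sum_{i>k}s_i^2\Big)^{1/2}\lesssim kmd+n\Big(md\sum_{i>k}\eta_i\Big)^{1/2}.
$$

Thus $D+\mathcal C\lesssim\ell\,\Gamma(\Sigma)$. We apply Proposition 4.5 and sum over $O(\ell)$ intervals per tier, $O(\ell)$ tiers per episode and $O(\ell)$ episodes. This proves (4.2).

To compare $\Gamma$ with (1.1), note that $\eta_i\le\lambda_i$ and that there are at most $2md$ values $\eta_i$. With $S=\sum_{i\le md}\sqrt{\lambda_i}$, it follows that
$$
\sum_i\sqrt{\eta_i}\le2S,\qquad\Big(md\sum_{i>md}\eta_i\Big)^{1/2}\le md\sqrt{\lambda_{md}}\le S .
$$
By Cauchy–Schwarz, $S\le\sum_{i\le k}\sqrt{\lambda_i}+(md\sum_{k<i\le md}\lambda_i)^{1/2}$. So $\Gamma(\Sigma)$ is at most a constant times the expression in (1.1) for $(m,k)$ and horizon $n$. This proves (a).

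*Step 5: diffusive markets.* We use the dyadic decomposition from the Rademacher–Menshov inequality. Let $\mathcal Q$ be the sum of $(\theta_t-\theta_s)(\theta_t-\theta_s)^\top$ over all pairs $(s,t)=(1+a2^h,\,1+(a+1)2^h)$ in $[T]$. By (2.1), $\mathbb E\mathcal Q\preceq C\ell T\Sigma$.

Every increment of the path is a sum of $O(\ell)$ of these dyadic increments, and nonoverlapping increments use different ones. By Cauchy–Schwarz, the random matrix $\Sigma'=C\ell\mathcal Q/T$ dominates the path on $[T]$. It satisfies $\mathbb E\Sigma'\preceq C\ell^2\Sigma$.

Fix the pair $(m,k)$ that is optimal for $\Sigma$, and apply (4.2) to $\Sigma'$. The function $\Gamma$ is concave and increasing by Fact B.3. Hence
$$
\mathbb E\,\Gamma(\Sigma')\le\Gamma(C\ell^2\Sigma)\lesssim\ell\,\mathcal R_T(\pi,\lambda).
$$
The failure event contributes $O(1)$ to the expected regret. This proves (b). ∎

## 5. Concluding Remarks

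Under our assumptions, the value of multi-task learning in a moving market is set by the arrival distribution and the spectrum of the liquidity-weighted drift covariance. One policy attains this value, up to logarithmic factors, from wins and losses alone.

Several questions remain. We have not optimized the powers of $\ell$, and the constants inherit the dependence of $1/f_-$ on the noise level, which can be exponential. The noise law is known and the requests are i.i.d. We report no experiments. The disclosure rule does not change the rate beyond logarithms, and its effect on the exact constant is open.

## Appendix A. Omitted Proofs

### A.1 Proofs regarding the tracker

**Proof of Lemma 4.1.** Write $Y=H_L(v)=Y_1+Y_2$, with $\operatorname{rank}Y_1=\rho_L$ and $\|Y_2\|\le\tau/2$, where $\tau=\tau_L$. For the current projector $P$, put
$$
N=\tau^2I+Y_1^\top P^\perp Y_1 .
$$

Suppose that a unit direction $p$ is added. Then $Pp=0$ and $P^\perp Ya=sp$ for some $s>\tau$ and some unit vector $a$ supported on the completed columns. The matrix $N$ becomes $N-qq^\top$, where $q=Y_1^\top p$. We have
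$$
\langle q,a\rangle\ge s-\tau/2\ge s/2,\qquad a^\top Na\le\tau^2+(s+\tau/2)^2\le13s^2/4 .
$$
By Cauchy–Schwarz, $q^\top N^{-1}q\ge1/13$. Each addition therefore multiplies $\det N$ by at most $12/13$.

The quantity $\det(N/\tau^2)$ starts at no more than $(1+\|Y\|^2/\tau^2)^{\rho_L}$ and never falls below $1$. Since $\|Y\|^2\le\nu T$ and $\tau^2\ge\nu$, we obtain $\delta_L\le13\rho_L\log(1+T)$. ∎

**Proof of Lemma 4.2.** By (3.1), we may treat each scale separately. Let $y_1,\dots,y_K$ be the columns of $H_L(v)$, and let $P_1\preceq\dots\preceq P_K$ be the corresponding projectors. The discovery rule ensures that
$$
\|P_k^\perp[y_1,\dots,y_k]\|\le\tau\qquad\text{for every }k.\tag{A.1}
$$

Let $E$ have columns $\zeta_k=P_k^\perp y_k$. We first bound $\|E\|$ by the classical argument for triangular truncation [19]. For a dyadic index interval $O\subset[K]$ of length at least two, let $O^-$ be its first half. Then
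$$
P_k^\perp=P_K^\perp+\sum_{O:\,k\in O^-}\big(P_{\max O}-P_{\max O^-}\big).
$$
The term of $O$ acts on the columns in $O^-$, and by (A.1) it produces a matrix of norm at most $\tau$. Intervals of equal length give orthogonal ranges and disjoint sets of columns. Hence $\|E\|\le\tau(1+\log_2K)$.

Let $\rho=\operatorname{rank}H_L(u)$. Write the columns of $H_L(u)$ as $\Phi a_k$, where $\Phi$ has $\rho$ orthonormal columns. Put $N_k=\Phi^\top P_k^\perp\Phi+I/T$. Completing the square gives
$$
\begin{aligned}
\|P_k\Phi a_k-y_k\|^2-\|\Phi a_k-y_k\|^2&=2\langle a_k,\Phi^\top\zeta_k\rangle-\|P_k^\perp\Phi a_k\|^2\\
&\le\zeta_k^\top\Phi N_k^{-1}\Phi^\top\zeta_k+\|a_k\|^2/T .
\end{aligned}
$$

The matrices $N_k$ decrease. So $\Psi_1=N_1^{-1}$ and $\Psi_j=N_j^{-1}-N_{j-1}^{-1}$ for $j\ge2$ are positive semidefinite. For $k\ge j$, the vector $\zeta_k$ lies in the range of $P_j^\perp$, which gives $\sum_{k\ge j}\zeta_k\zeta_k^\top\preceq\|E\|^2P_j^\perp$. Therefore
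$$
\sum_k\zeta_k^\top\Phi N_k^{-1}\Phi^\top\zeta_k=\sum_j\operatorname{Tr}\Big(\Psi_j\Phi^\top\Big(\sum_{k\ge j}\zeta_k\zeta_k^\top\Big)\Phi\Big)\le\|E\|^2\sum_j\operatorname{Tr}(\Psi_jN_j).
$$

The first trace equals $\rho$. For $j\ge2$, the inequality $1-x\le-\log x$ gives, as in the log-determinant argument of [10],
$$
\operatorname{Tr}(\Psi_jN_j)=\operatorname{Tr}(I-N_{j-1}^{-1}N_j)\le\log\det N_{j-1}-\log\det N_j .
$$
The traces thus sum to at most $\rho(1+\log(1+T))$. Summing over scales and applying (3.1) to $u$ completes the proof. ∎

**Proof of Lemma 4.3.**

*Partition.* Mark a dyadic interval $I\subset J$ if $S_{|I|}$ grows at the end of $I$. At most $\sum_L\delta_L$ intervals are marked, and no singleton is marked.

Call the maximal dyadic subintervals of $J$ that contain no marked interval *pieces*. They partition $J$. The parent of any piece other than $J$ contains a marked interval, and each marked interval lies in $O(\ell)$ dyadic intervals. There are therefore $O(1+\ell\sum_L\delta_L)$ pieces.

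*Aggregation.* For $v\in\mathcal B(\sqrt\nu)$, the map $w\mapsto\exp(-\|w-v\|^2/(8\nu))$ is concave on $\mathcal B(\sqrt\nu)$. By Jensen's inequality, the sum of $\exp(\text{score}/(8\nu))$ over all experts never increases. There are at most $4T^2$ experts, so every score is at most $8\nu\log(4T^2)$.

On each piece $J'$, the loss of $w$ thus exceeds that of expert $(J,J')$ by $O(\ell D)$. Projecting that expert's forecast onto $\mathcal B(\sqrt\nu)$ only lowers its loss, so we analyze the unprojected forecast.

*One piece.* During a piece $J'$, the subspaces $S_L$ with $L\le|J'|$ do not change. The $Q_L$ are therefore fixed orthogonal projectors that sum to $I$.

The sequence $Q_Lu^\circ$ is constant on each length-$L$ dyadic interval in $J'$. Indeed, longer Haar functions are constant there, and $Q_L$ annihilates the coefficients of $u^\circ$ in $J'$ at scales up to $L$.

Consider vectors $a_1,\dots,a_L$, and let $\bar a_i$ be the mean of those before $a_i$, with $\bar a_1=0$. The usual variance recursion gives
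$$
\min_a\sum_i\|a_i-a\|^2=\sum_i(1-1/i)\,\|a_i-\bar a_i\|^2 .
$$
The excess loss of the running mean over the best constant is consequently
$$
\sum_i\frac{\|a_i-\bar a_i\|^2}i\le2\sum_i\frac{\|a_i\|^2}i+2\sum_{i\ge2}\sum_{j<i}\frac{\|a_j\|^2}{i(i-1)}\le4\sum_i\frac{\|a_i\|^2}i .
$$
Apply this to $Q_Lv_t$ on each length-$L$ interval. The expert's excess loss over $u^\circ$ on $J'$ is at most
$$
4\sum_{L\le|J'|}\sum_{t\in J'}\frac{\|Q_Lv_t\|^2}{m_L(t)} .
$$

*Summation.* The term $L=|J'|$ is $O(\ell D)$. For $L<|J'|$, the range of $Q_L$ lies in the final value of $\sum_{L'\le2L}S_{L'}$. Summed over all pieces, these terms are at most
$$
4\sum_{L<|J|}\|G_L\|\sum_{2\le L'\le2L}\delta_{L'}\lesssim\ell^2\sum_{L'}D_{L'}\delta_{L'},
$$
because $D_L\le2D_{L'}$ whenever $L'\le2L$. Adding $O(\ell D)$ per piece proves the lemma. ∎

**Proof of Lemma 4.4.** Put $q_t=w_t-\hat\vartheta_t$ and $a_t=\operatorname{Proj}_{\mathcal B(A)}(A^2q_t)$. Then $\beta_t=e_t-\bar g_t-a_t$, so $\|\beta_t\|\le(1+A)\|e_t\|+A^2\|q_t\|$. This proves the first claim.

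*The noise matrix.* The matrix $H_L(\xi)$ is a sum of martingale differences, each with the single nonzero column $\pm L^{-1/2}\xi_t$. Their norms are at most $2A\sqrt D$. The two predictable variations have norms at most $A^2|J|/L$ and $A^2D$. Fact B.2 gives $\|H_L(\xi)\|\lesssim\ell\sqrt{D_L}$.

*The matrix $G_L$.* We have $\mathbb E_tv_tv_t^\top\preceq10A^2I$. The predictable part of $G_L$ therefore has norm $O(\ell|J|/L)$. Its martingale differences have norm at most $\nu$ and predictable variation $O(\nu|J|/L)$. Fact B.2 gives $\|G_L\|\lesssim\ell D_L$.

*The loss comparison.* Dropping the index $t$, we expand
$$
\|w-v\|^2-\|\vartheta-v\|^2=\|q\|^2-\|e\|^2+2\langle e,\bar g+a\rangle+2\langle q,\bar g+a\rangle-2\langle q+e,\xi\rangle .
$$
Projection onto $\mathcal K$ gives $\langle q,e\rangle\ge0$. Hence $\langle e,\bar g+a\rangle\ge\|e\|^2$ by (4.1).

If $\|q\|\ge1/A$, then $\langle q,a\rangle=A\|q\|$, and so $\langle q,\bar g+a\rangle\ge0$. Otherwise,
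$$
2\langle q,\bar g+a\rangle\ge2A^2\|q\|^2-2A\|q\|\|e\|\ge-\|e\|^2/2 .
$$
Summing over $J$ yields
$$
\mathcal L(w)-\mathcal L(\vartheta)\ge X/2-2\sum_{t\in J}\langle q_t+e_t,\xi_t\rangle .
$$
The last term is a martingale with increments of size $O(D)$ and predictable variation at most $8A^2X$. Fact B.1, with $\eta$ a small multiple of $1/D$, bounds it by $X/4+C\ell D$.

Each of these events fails with probability at most $e^{-10\ell}$, and there are at most $6T^2\le e^{2\ell}$ of them. ∎

### A.2 Proofs regarding the lower bounds

In the reference market, a request has a type $\iota\in[M]\times[d]$. A type belonging to security $j$ has probability $p_\iota=\pi_j/d$ and mean yield $(\Pi^{1/2}\theta_t)_\iota/\sqrt{p_\iota}$. Thus $\theta_t\in\Theta^M$ exactly when
$$
|(\Pi^{1/2}\theta_t)_\iota|\le B\sqrt{p_\iota}\qquad\text{for all }\iota.\tag{A.2}
$$
The next lemma is a form of Assouad's method [23].

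**Lemma A.1.** Fix a block of at most $L$ consecutive rounds, orthonormal vectors $\phi_1,\dots,\phi_k$, and $a>0$ with $La^2\le\sigma^2/4$. Let $\omega$ be uniform on $\{\pm1\}^k$ and independent of the policy's information before the block. Let $\mathcal G$ be an event of probability at least $7/8$. Suppose that $\omega$ and $\mathcal G$ are determined before the block starts, and that on $\mathcal G$,
$$
\Pi^{1/2}\theta_t=a\sum_i\omega_i\phi_i\qquad\text{throughout the block}.
$$
Then every round of the block satisfies $\mathbb E[\Delta(r_t,b_t)\mathbf 1_{\mathcal G}]\ge c_0ka^2/16$.

*Proof.* We may generate the block's observations from the displayed formula also outside $\mathcal G$, since this changes nothing on $\mathcal G$.

Let $r(\iota)$ be the quote that the policy would give to type $\iota$ in round $t$. Let $\hat b(\iota)$ minimize $\Delta(r(\iota),\cdot)$ over $[-B,B]$. By (3.2), $\Delta(r(\iota),b)\ge\frac{c_0}2(b-\hat b(\iota))^2$ for all $|b|\le B$.

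Put $u=(\sqrt{p_\iota}\,\hat b(\iota))_\iota$. On $\mathcal G$, the loss averaged over the current request is at least
$$
\frac{c_0}2\,\|u-\Pi^{1/2}\theta_t\|^2\ge\frac{c_0a^2}2\,\#\{i:\omega_i\langle u,\phi_i\rangle\le0\}.
$$
Flipping $\omega_i$ changes the law of one fully disclosed round by Kullback–Leibler divergence $2a^2/\sigma^2$. The total over the block is at most $1/2$. By Pinsker's inequality, each event $\{\omega_i\langle u,\phi_i\rangle\le0\}$ has probability at least $1/4$. Its intersection with $\mathcal G$ has probability at least $1/8$. ∎

In the constructions below, $L$ is any positive integer, and *blocks of length $L$* start at a uniformly random offset. Rounds $s$ and $t$ then lie in different blocks with probability at most $|t-s|/L$. We apply Lemma A.1 conditionally on the offset. The constant $c>0$ is sufficiently small.

**Proof of Theorem 3.4(a).** Fix $m\in[M]$ and put $D=md$. All three constructions use only the $D$ coordinates of the first $m$ securities. Indices $k$ with $\lambda_k=0$ contribute nothing and are skipped.

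*Learning levels.* Let $\Pi^{1/2}\theta_t=a\omega$ for all $t$, where $\omega$ has $D$ independent signs and $a^2=c\min\{1/T,\ m\pi_m/D\}$. Condition (A.2) holds and $\Sigma=0$. Lemma A.1 gives regret
$$
\gtrsim\min\{D,\ Tm\pi_m\}.
$$

*Tracking factors.* Fix $k\in[D]$. Take $k$ disjoint groups of $\lfloor D/k\rfloor$ coordinates, and let $\phi_1,\dots,\phi_k$ be their normalized indicators. Put
$$
L=\lceil\lambda_k^{-1/2}\rceil,\qquad a^2=c\min\{1/L,\ m\pi_m/k\}.
$$
In each block of length $L$, let $\Pi^{1/2}\theta_t=a\sum_i\omega_i\phi_i$ with fresh signs.

The squared entries are at most $2ka^2/D\le2c\pi_m/d$, so (A.2) holds. Condition (2.1) holds with $\Lambda=(2a^2/L)\sum_i\phi_i\phi_i^\top$. This matrix has rank $k$ and norm at most $\lambda_k$, so its spectrum is entrywise at most $\lambda$. Lemma A.1 gives regret
$$
\gtrsim Tka^2\gtrsim\min\{kT\sqrt{\lambda_k},\ Tm\pi_m\}.
$$

*Learning loadings.* Fix $2\le k\le D$, and let $\Omega$ be a $D\times k$ matrix of independent signs. Put
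$$
L=\Big\lceil\max\big\{2T/k,\ \sqrt{D/(k\lambda_k)}\big\}\Big\rceil,\qquad a^2=c\min\{1/L,\ m\pi_m/D\}.
$$
In successive blocks, let $\Pi^{1/2}\theta_t$ run cyclically through the columns of $a\Omega$, starting from a uniformly random column. Condition (A.2) holds. At most $\lceil k/2\rceil+1\le k$ blocks meet $[T]$, so no column is reused.

For fixed $\Omega$, condition (2.1) holds with $\Lambda=4a^2\Omega\Omega^\top/(kL)$. By Fact B.4, the event $\mathcal G=\{\|\Omega\|^2\le CD\}$ has probability at least $7/8$. On $\mathcal G$, this $\Lambda$ has rank at most $k$ and norm at most $4CcD/(kL^2)\le\lambda_k$.

Now apply Lemma A.1 with the $D$ coordinate vectors, conditionally on the starting column. Averaging over $\Omega$ shows that some $\Omega\in\mathcal G$ yields regret
$$
\gtrsim TDa^2\gtrsim\min\{kD,\ T\sqrt{Dk\lambda_k},\ Tm\pi_m\}.
$$
For $k=1$, the same bound follows from the first construction.

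*Combining the bounds.* Define
$$
u_m=\max\Big\{D,\ \max_{k\le D}kT\sqrt{\lambda_k},\ \max_{k\le D}\min\{kD,\ T\sqrt{Dk\lambda_k}\}\Big\},\qquad u_*=\max_m\min\{u_m,\ Tm\pi_m\}.
$$
We have found an admissible market with regret $\gtrsim u_*$. It remains to show that $\mathcal R_T\lesssim\ell u_*$.

For a given $m\ge1$, take $k=\min\{D,\lfloor u_m/D\rfloor\}$. Then $(k+1)D\le2u_m$, and $T\sqrt{\lambda_i}\le u_m/i$ for $i\le D$. For $k<i\le D$ we have $iD>u_m$, which forces $T^2D\lambda_i\le u_m^2/i$. The first three terms of (1.1) therefore sum to $O(\ell u_m)$.

Let $m$ be the largest index with $u_m\le u_*$, or $m=0$ if there is none. Every $j>m$ satisfies $Tj\pi_j\le u_*$, so $T\pi_{>m}\lesssim\ell u_*$. This choice of $m$ gives $\mathcal R_T\lesssim\ell u_*$. ∎

**Proof of Theorem 3.4(b).** We may assume $\Lambda\ne0$. The diagonal condition gives $\operatorname{Tr}\Lambda^{1/2}\le1$. Choose $k$ to maximize $k\sqrt{\lambda_k}$, so that $k\sqrt{\lambda_k}\gtrsim\ell^{-1}\operatorname{Tr}\Lambda^{1/2}$.

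Let $\phi_1,\dots,\phi_k$ be leading eigenvectors of $\Lambda$, and let $P$ project onto their span. Put $L=\lceil\lambda_k^{-1/2}\rceil$ and $a^2=c/(\ell L)$. In each block, draw $a\sum_i\omega_i\phi_i$ with fresh signs. Use this vector as $\Pi^{1/2}\theta_t$ if it satisfies (A.2), and use zero otherwise.

Since $\sqrt{\lambda_k}\,P\preceq\Lambda^{1/2}$, we have $a^2P_{\iota\iota}\le cp_\iota/\ell$. By Hoeffding's inequality and a union bound, (A.2) holds with probability at least $7/8$.

The block values are independent and symmetric, with second moment at most $a^2P$. Moreover $(2a^2/L)P\preceq\lambda_kP\preceq\Lambda$. The market is therefore $\Sigma$-diffusive. Lemma A.1 gives regret $\gtrsim Tka^2\gtrsim\ell^{-2}T\operatorname{Tr}\Lambda^{1/2}$. ∎

**Proof of Proposition 3.6.** The matrix $\Lambda$ has the single nonzero eigenvalue $\lambda$. The bound for MSMT follows from Theorem 3.3(b) with $m=M$ and $k=1$.

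*Individual policies.* Securities with $\pi_j\le1/(4M^2)$ contribute at most half of $\sum_j\sqrt{\pi_j}$. Hence some group $\mathcal S=\{j:p/2<\pi_j\le p\}$ with $p\le1$ satisfies $|\mathcal S|\sqrt p\gtrsim\ell^{-1}\sum_j\sqrt{\pi_j}$.

Put $L=\lceil(\lambda p)^{-1/2}\rceil$ and $a^2=c/(pL)$. Let $\theta_t=a\omega\mathbf 1$, with a fresh sign $\omega$ in each block. Then $a^2\le c\sqrt{\lambda/p}\le c$ and $2a^2/L\le\lambda$, so the market is admissible and $\Sigma$-diffusive.

For $j\in\mathcal S$, the divergence between the two signs in the data of security $j$ is at most $2Lpa^2/\sigma^2\le1/2$. As in Lemma A.1, each request for $j$ costs $\gtrsim a^2$ in expectation. The total regret is $\gtrsim T|\mathcal S|pa^2\gtrsim T|\mathcal S|\sqrt{\lambda p}$.

*Pooling policies.* Take the static market $\theta^j=B\omega_j$ with independent signs. For any quote $r$, condition (3.2) gives
$$
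2\sum_j\pi_j\Delta(r,\theta^j)\ge c_0\sum_{j,j'}\pi_j\pi_{j'}(\theta^j-\theta^{j'})^2 .
$$
The right side has expectation $2c_0B^2(1-\sum_j\pi_j^2)$. ∎

### A.3 A sufficient condition on the pricing problem

**Lemma A.2.** Fix $(V,\gamma)$. Suppose that on $\mathcal I$ the margin $V-\gamma$ is positive and twice continuously differentiable, with $(V-\gamma)V''\le(V')^2$. Then Assumption 3.2 holds. If $r^\star(b)$ is also interior to $\mathcal I$ for all $|b|\le B$, then (3.2) holds.

*Proof.* Let $h=\log R$ on the compact set $\mathcal I\times[-B,B]$. The Gaussian distribution function satisfies $(\log F)''<0$, and the hypothesis makes $\log(V-\gamma)$ concave. So there are $\mu,\mu'>0$ with $h_{rr}\le-\mu$ and $\mu\le h_{rb}\le\mu'$. Since $R$ is bounded above and away from zero, $\Delta$ is comparable to the corresponding gap in $h$.

Put $\delta=|r^\star(b)-r^\star(b')|$. Strong concavity at $b'$ and the bound on $h_{rb}$ give
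$$
h(r^\star(b),b)-h(r^\star(b'),b)\le-\frac\mu2\delta^2+\mu'\delta|b-b'|\le\frac{\mu'^2}{2\mu}(b-b')^2 .
$$
This proves the first claim.

For interior maximizers, $dr^\star/db=-h_{rb}/h_{rr}$ is bounded away from zero. Also, $\Delta(r,b)$ is at least a constant times $(r-r^\star(b))^2$. Adding this bound for $b$ and $b'$ gives (3.2). ∎

For a coupon bond, the curvature hypothesis says that the margin is at most $(V')^2/V''$.

All the hypotheses hold for a continuously compounded zero-coupon bond $V(r)=e^{-\tau r}$ with $\tau>0$ and $\gamma=0$. In that case $r^\star(b)-b$ is the unique root of $F'/F=\tau$, so the maximizer is interior once $\mathcal I$ is wide enough.

## Appendix B. Standard Results and Facts

**Fact B.1 (Freedman [9]).** Let $X_1,\dots,X_n$ be martingale differences with $|X_t|\le R$, and let $0<\eta\le1/R$. With probability at least $1-e^{-10\ell}$,
$$
\sum_tX_t\le\eta\sum_t\mathbb E_tX_t^2+10\ell/\eta .
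$$
In particular, adapted variables $Y_t\in[0,R]$ satisfy $\sum_tY_t\le2\sum_t\mathbb E_tY_t+10R\ell$ with the same probability.

**Fact B.2 (Matrix Freedman [21, Corollary 1.3]).** Let $X_t$ be $d_1\times d_2$ martingale differences with $\|X_t\|\le R$. Suppose that $\|\sum_t\mathbb E_tX_tX_t^\top\|$ and $\|\sum_t\mathbb E_tX_t^\top X_t\|$ are almost surely at most $s^2$. Then
$$
\Pr\Big[\Big\|\sum_tX_t\Big\|\ge u\Big]\le(d_1+d_2)\exp\Big(-\frac{u^2/2}{s^2+Ru/3}\Big).
$$
If $d_1+d_2\le e^\ell$, the norm is thus $O(s\sqrt\ell+R\ell)$ with probability at least $1-e^{-10\ell}$.

We apply both facts with all differences set to zero after a tracker stops.

**Fact B.3.** On positive semidefinite matrices, the maps $N\mapsto\operatorname{Tr}N^{1/2}$ and $N\mapsto\sum_{i>k}\lambda_i(N)$ are concave and increasing. The first claim follows because the square root is operator concave and operator monotone. The second follows because the sum equals the minimum of $\operatorname{Tr}(P^\perp N)$ over rank-$k$ orthogonal projectors $P$.

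**Fact B.4 ([24, Theorem 4.4.5]).** There is an absolute constant $C$ such that a $D\times k$ matrix $\Omega$ of independent uniform signs, with $k\le D$, satisfies $\|\Omega\|^2\le CD$ with probability at least $7/8$.
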